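# Near-Optimal Vaccination for Reducing the Spectral Radius with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epidemic on a contact network dies out quickly once the spectral radius of the network is below a threshold $\tau$ determined by the disease. We ask how few nodes must be vaccinated to reach this threshold when the contacts are private and the list of vaccinated nodes is published. Earlier private algorithms control only upper bounds on the spectral radius, and they lose factors polynomial in the maximum degree. We give an $\epsilon$-edge differentially private algorithm that runs in expected polynomial time. For every $n$-node graph and every $\tau$, with high probability it removes $O(1)$ times the optimal number of nodes and leaves spectral radius at most $\tau+O(\log^2 n/\epsilon)$. With $O(\log\log n)$ times the optimum it reaches $\tau+O(\log n/\epsilon)$, and we prove that this error is best possible. Our main tool is a measure of spectral excess that is supermodular in the remaining nodes and changes by at most $2$ when an edge is added.

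## 1 Introduction

In network models of epidemics, vaccination is represented by removing nodes from a contact graph $G=(V,E)$. A standard goal is to reduce the spectral radius $\rho(G)$, the largest eigenvalue of the adjacency matrix. In the SIS model, if $\tau$ is the ratio of the recovery rate to the infection rate and $\rho(G)<\tau$, the epidemic dies out in expected time $O(\log n/(1-\rho(G)/\tau))$ [6]. The MinSR problem asks for a smallest set $S$ with $\rho(G-S)\le\tau$. We denote its size by $OPT$.

A vaccination list computed from contact data can reveal those contacts. Nguyen, Srinivasan, Valieva, Vullikanti and Wu [15] therefore introduced PrivMinSR, the same problem under edge differential privacy (DP). They also argued that epidemic control needs *explicit* solutions, which name the nodes to be vaccinated.

The obstacle they identified is that non-private algorithms count walks, and walk counts are very sensitive to a single edge. Their explicit algorithm hits walks of length four. It reaches spectral radius $O(n^{1/4}\Delta^{1/2})$, where $\Delta$ is the maximum degree, and its privacy loss grows as $\Delta^2$. Their second algorithm reduces a degree-based upper bound on $\rho$ and loses a factor of $\Delta$. Neither guarantee is relative to $OPT$.

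We determine the cost of privacy for this problem. The contributions are as follows.

**1. A near-optimal algorithm for PrivMinSR.** We give an explicit, pure DP algorithm with approximation ratio $O(1)$ and additive error $O(\log^2 n/\epsilon)$ in the spectral radius (Theorem 5.1). Another choice of its parameter gives ratio $O(\log\log n)$ and error $O(\log n/\epsilon)$. There is no multiplicative loss in $\tau$, and the bounds do not depend on the degrees or on a spectral gap.

**2. A low-sensitivity covering formulation.** We assign to each node a *spectral excess*, which does for $\rho$ what the excess degree does for $\Delta$ (Section 3.2). The vector of excesses has $\ell_1$-sensitivity $2$. It also defines a measure on walks of all lengths that changes by $O(1)$ when an edge is added (Section 4.1).

**3. Matching bounds on the cost of privacy.** In exponential time, ratio $1+\eta$ is possible with error $O(\log n/(\eta\epsilon))$ (Theorem 5.2). Error $\Omega(\log n/\epsilon)$ is necessary, even for approximate DP and a polynomially large ratio (Theorem 5.3).

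All proofs are in the appendices.

## 2 Related Work

Without privacy, Saha et al. [16] give an $O(\log n)$-approximation that reaches $(1+\eta)\tau$ for any constant $\eta>0$. When $\tau=\omega(\log^2n/\epsilon)$, Theorem 5.1 is stronger on both counts, although it is private. Chandrasekaran, Chekuri and Kulkarni [1] reduce the analogous problem for subgraph density to submodular cover. Our excess function is a spectral counterpart of that reduction.

Private covering was introduced by Gupta et al. [8], and most later work outputs implicit solutions, e.g., [7, 10]. Explicit solutions were obtained for partial set cover [13] and for the maximum degree [15]. Other recent work concerns the private release of graph spectra [4], principal eigenvectors [11] and epidemic simulations [9]. We know of no improvement on [15] for PrivMinSR. The exponential mechanism over all $k$-sets, with score $-\rho(G-S)$, takes exponential time and guarantees only error $O(k\log n/\epsilon)$.

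Several of our ingredients are borrowed. The excess is defined by a discrete obstacle problem, as in the divisible sandpile [12], and its supermodularity is an instance of a principle of Topkis [17]. To hit walks we use the repeated exponential mechanism of [8], together with the observation of Ghazi et al. [7] that sampling turns its one-sided privacy into pure DP. Dhulipala, Li and Liu [2] run one AboveThreshold instance per node under a shared budget, as we do. The log-determinant is a well-known surrogate for rank [5].

## 3 Preliminaries

The node set $V$ is public, $n=|V|$, and $A$ is the adjacency matrix of the simple undirected graph $G$. Two graphs on $V$ are neighbors if they differ in one edge.

**Definition 3.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$ for all neighbors $G,G'$ and all events $\mathcal O$. It is $\epsilon$-DP if this holds with $\delta=0$.

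We use adaptive composition, group privacy and the Laplace mechanism [3], and the following result.

**Lemma 3.2** (Liu and Talwar [14, Theorem 3.2]). *Run an $\epsilon$-DP mechanism repeatedly and independently, stopping after each run with a fixed probability $\gamma>0$. Returning the best output under a fixed total order is $3\epsilon$-DP.*

Throughout, $0<\epsilon\le1$ and $n$ exceeds an absolute constant. The constants in $O(\cdot)$ are absolute. As usual, we assume exact sampling from standard distributions. For a matrix $N$, we write $N_W$ for its principal submatrix on $W$.

### 3.1 Problem Formulation

**Definition 3.3** (PrivMinSR [15]). Given $G$ and $\tau\ge0$, output a set $S\subseteq V$ under edge DP. The output has *ratio* $a$ and *error* $b$ if $|S|\le a\cdot OPT$ and $\rho(G-S)\le\tau+b$.

Fix an optimal non-private solution $S^*$ and a slack $\zeta\ge1$. We may assume $\tau,\zeta\le n$, since otherwise the empty set has error at most $\zeta$. Put
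$$\sigma=\tau+\zeta,\qquad M=\sigma I-A,\qquad Q(f)=-f^\top Mf .$$
Since $\rho(G-S^*)\le\tau$,
$$f^\top Mf\ge\zeta\|f\|^2\quad\text{whenever } f \text{ vanishes on } S^*. \tag{1}$$

### 3.2 The Spectral Excess

A *cap vector* is a vector $s\in[0,\infty)^V$. Cap $1$ represents an untouched node, cap $0$ a removed node, and intermediate caps represent partial removal. We write $s\setminus P$ for $s$ with its entries on $P$ set to $0$.

The polytope $\{y:0\le y\le s,\ \sigma y\le Ay\}$ contains $0$ and is closed under coordinatewise maxima. It therefore has a greatest element $y(s)$, which a linear program computes. Define
$$d(s)=-My(s)\ge0,\qquad \Phi(s)=y(s)^\top d(s)=Q(y(s)).$$
We call $d_v(s)$ the *spectral excess* of $v$. For example, if every degree is at least $\sigma$, then $y(\mathbf 1)=\mathbf 1$ and $d_v(\mathbf 1)=\deg(v)-\sigma$.

Let $R(s)$ be the diagonal matrix with $R_v=d_v/s_v$ where $s_v>0$, and $R_v=0$ elsewhere. Since $M$ is symmetric, any two cap vectors satisfy
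$$y(s)^\top d(s')=y(s')^\top d(s). \tag{2}$$

**Lemma 3.4.**

(a) *The vector $y(s)$ is nondecreasing and concave in $s$, and it does not decrease when an edge is added. Moreover $d_v=((Ay)_v-\sigma s_v)_+$, and $y_v=s_v$ whenever $d_v>0$. In particular, $\Phi(s)=\sum_vs_vd_v$.*

(b) *$Q(f)\le f^\top R(s)f$ for every $f$ supported on $\operatorname{supp}s$. Consequently $\Phi(s)=\max\{Q(f):0\le f\le s\}$, so $\Phi$ is nondecreasing and $\Phi(2s)=4\Phi(s)$. Also*
$$\rho(G-S)\le\sigma+\max_{v\notin S}d_v(\mathbf 1\setminus S). \tag{3}$$

(c) *If $s^\lambda=(1-\lambda)s^0+\lambda s^1$, then $\Phi(s^1)-\Phi(s^0)=2\int_0^1(s^1-s^0)^\top d(s^\lambda)\,d\lambda$.*

(d) *The increase in $\Phi$ caused by raising one cap between two given values is nondecreasing in the other caps.*

(e) *Let $G'$ be $G$ with one edge added, and mark its quantities with primes. Then $d'(s)\ge d(s)$, and*
$$D(s):=\Phi'(s)-\Phi(s)=\sum_vs_v\,(d'_v(s)-d_v(s))$$
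*is nondecreasing in $s$. It lies in $[0,2]$ for $s\in[0,1]^V$.*

## 4 Private Operations on Caps

In this section $k\le 2n$ is a positive integer that serves as a guess for $OPT$, and $x\ge\zeta$ is an accuracy parameter. Privacy holds for every $k$. The utility statements assume $k\ge OPT$.

### 4.1 Selecting Nodes by Hitting Walks

Fix $s\in[0,1]^V$. Let $U$ be the union of the components of $G[\operatorname{supp}s]$ that contain a node with $d_v>0$. Give each walk $(v_0,\dots,v_j)$ in $G[U]$, with $j\ge0$, the weight
$$\nu(v_0,\dots,v_j)=d_{v_0}d_{v_j}\prod_{i=0}^j(\sigma+2R_{v_i})^{-1}.$$
Let $c(P)$ be the total weight of the walks that meet $P$.

**Lemma 4.1.** *The total weight of $\nu$ is $\Phi(s)$, and the following hold.*

(a) *$c(S^*)\ge\Phi(s)/2$.*

(b) *$\Phi(s\setminus P)\le\Phi(s)-c(P)$ for every $P\subseteq V$.*

(c) *Let $\nu'$ be the measure after an edge is added. There is a measure $\bar\nu\le\min(\nu,\nu')$ such that $\nu-\bar\nu$ has weight at most $4$ and $\nu'-\bar\nu$ has weight at most $6$.*

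Reducing $\Phi$ is thus a coverage problem in which one edge affects only a constant weight of elements.

**Algorithm 1: Select$(s,x)$**

1. Draw a multiset $Z$ of walks from the Poisson process with intensity $(\ln n/x)\,\nu$.
2. For $i=1,\dots,k$, choose $v_i\in V$ with probability proportional to $2^{a_i(v_i)}$. Here $a_i(v)$ counts the walks in $Z$ that contain $v$ and none of $v_1,\dots,v_{i-1}$.
3. Return $P=\{v_1,\dots,v_k\}$.

**Lemma 4.2.** *Select is $(10\ln n/x)$-DP and runs in expected polynomial time. With probability at least $1-n^{-6}$,*
$$\Phi(s\setminus P)\le\tfrac{15}{16}\Phi(s)+O(kx).$$

We say that a call to Select *succeeds* if this inequality holds.

### 4.2 Raising and Lowering Caps

Iterating Select gives ratio $O(\log n)$, as greedy set cover does. To obtain a constant ratio we make its choices reversible. A selected node receives a small positive cap, and caps are raised again whenever this is cheap.

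Let $J=\lceil\log_2n\rceil$. A *state* is a cap vector with entries in $\{1,\frac12,\dots,2^{-J}\}$. Write $T(s)=\{v:s_v<1\}$. The next procedure takes states $s\le\bar s$.

**Algorithm 2: Raise$(s,\bar s,x)$**

Process the nodes with $s_v<\bar s_v$ one at a time, in a fixed order, as follows. All noise variables are independent Laplace variables of scale $x/(20\ln n)$.

1. Draw noise $\xi_v$.
2. Double $s_v$, and let $q$ be the resulting increase in $\Phi(s)$.
3. Draw fresh noise $\xi$. The doubling is an *alarm* if $q+\xi\ge2x+\xi_v$, and is *silent* otherwise.
4. If the doubling was silent and $s_v<\bar s_v$, return to step 2. Otherwise move to the next node.

Return the final state $s^+$.

We say that a call to Raise *succeeds* if all its noise variables have absolute value at most $x/2$. This has probability at least $1-n^{-6}$. In a successful call, alarms have $q\ge x$ and silent doublings have $q\le3x$.

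**Lemma 4.3.** *Raise is $(120\ln n/x)$-DP. If it succeeds, then $\Phi(s^+)\le4\Phi(s)+72xb$, where $b$ is the number of nodes with at least one silent doubling.*

**Algorithm 3: Push$(s,x)$**

1. Set $P=\emptyset$. Repeat 60 times: $P\gets P\cup\mathrm{Select}(s\setminus P,x)$.
2. Let $\check s$ be $s$ with its entries on $P$ set to $2^{-J}$.
3. Return $s^-=\mathrm{Raise}(\check s,s,x)$.

### 4.3 Utility Analysis via a Determinant

We measure how far the caps have been lowered by a potential that appears only in the analysis. Fix $\theta\ge\zeta$, and put $\ell=\ln(1+3\theta/\zeta)\ge1$ and $W=V\setminus S^*$. For a state $s$, let $X(s)$ be the diagonal matrix with $X_v=\theta/s_v^2$ on $T(s)$ and $X_v=0$ elsewhere. Define
$$\Psi(s)=\ln\det\,(M+X(s))_W-\ln\det M_W .$$
By (1), $\Psi$ is well defined and nonnegative, and $\Psi(\mathbf 1)=0$.

The next lemma bounds the increase of $\Psi$ under Push, however small the new caps are.

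**Lemma 4.4.** *Suppose all calls within $\mathrm{Push}(s,x)$ succeed. Then $s^-\le s$, at most $60k$ caps change, and*
$$\Phi(s^-)\le\tfrac18\Phi(s)+O(kx),\qquad \Psi(s^-)-\Psi(s)\le O\Big(k\ell+\sqrt{k\Phi(s)/x}\Big).$$

In the other direction, $\Psi$ must fall when Raise lifts many caps without restoring them to $1$.

**Lemma 4.5.** *Suppose the call $s^+=\mathrm{Raise}(s,\mathbf 1,\theta)$ succeeds. Let $F=\Phi(s^+)/\theta$, and let $m$ be the number of nodes of $T(s^+)$ with at least one silent doubling. Then $|T(s^+)|\le F$, $\Psi(s^+)\le\Psi(s)$, and*
$$m\le4\sqrt{kF}+4\sqrt{6F\,(\Psi(s)-\Psi(s^+))}.$$

## 5 The PrivMinSR Problem

### 5.1 Algorithm and Analysis

Let $C$ be a sufficiently large absolute constant. Given $\zeta\ge C\ln n/\epsilon$, set $\theta=\max\{\zeta,\ C\ln^2n/\epsilon\}$.

**Algorithm 4: Private algorithm for PrivMinSR**

Run the following trial repeatedly, stopping after each trial with probability $n^{-2}$. Return the smallest set produced, breaking ties in a fixed order.

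1. Draw $k$ uniformly from $\{0,1,2,4,\dots,2^J\}$ and $t$ uniformly from $\{1,\dots,J\}$. If $k=0$, set $S=\emptyset$ and go to step 5.
2. Set $s=\mathbf 1$. For $i=2J,\dots,1,0$: $s\gets\mathrm{Push}(s,2^i\theta)$.
3. Repeat $t$ times: $s\gets\mathrm{Raise}(\mathrm{Push}(s,\theta),\mathbf 1,\theta)$.
4. Set $S=T(s)$. For $i=\lceil16\ell\rceil,\dots,1,0$: $S\gets S\cup\mathrm{Select}(\mathbf 1\setminus S,\ 1.01^i\zeta)$.
5. Compute $d=d(\mathbf 1\setminus S)$. Add to $S$ every $v\notin S$ with $d_v+\mathrm{Lap}(\zeta/(10\ln n))\ge2\zeta$, using independent noise. The trial produces $S$.

**Theorem 5.1.** *For every $\tau\ge0$ and $\zeta\ge C\ln n/\epsilon$, Algorithm 4 is $\epsilon$-DP and runs in expected polynomial time. On every graph, with probability at least $1-1/n$, its output satisfies*
$$\rho(G-S)\le\tau+4\zeta,\qquad |S|\le O\!\left(\ln\Big(2+\frac{\ln^2n}{\epsilon\zeta}\Big)\right)\cdot OPT .$$
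*In particular, it achieves ratio $O(1)$ with error $O(\log^2n/\epsilon)$, and ratio $O(\log\log n)$ with error $O(\log n/\epsilon)$.*

**Utility analysis.** Step 2 may lower $\Theta(k\log n)$ caps, and step 3 removes this logarithmic factor. Roughly, each round of step 3 adds $O(k\ell)$ to $\Psi$, while the rounds reduce $\Psi$ at a rate proportional to $|T(s)|$. Since $\Psi\ge0$, a typical round has $|T(s)|=O(k\ell)$. Steps 4 and 5 then remove the remaining excess.

### 5.2 The Cost of Privacy

If running time is not a concern, the ratio can be made arbitrarily close to $1$.

**Theorem 5.2.** *For every $\tau\ge 0$ and $\eta\in(0,1]$ there is an $\epsilon$-DP algorithm that, on every graph, has ratio $1+\eta$ and error $O(\log n/(\eta\epsilon))$ with probability at least $1-1/n$.*

**Lower bounds.** The error $O(\log n/\epsilon)$ cannot be improved, even with far more vaccine.

**Theorem 5.3.** *Let $0\le\tau\le n^{1/4}$ and $\delta\le n^{-1/4}$. Suppose an $(\epsilon,\delta)$-DP algorithm has ratio $n^{1/8}$ and error $b$ with probability at least $2/3$ on every $n$-node graph. Then $b=\Omega(\min\{\ln n/\epsilon,\ n^{1/8}\})$.*

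## 6 Conclusion

With a vaccination budget within a constant factor of the optimum, edge privacy costs an additive $\Theta(\log n/\epsilon)$ in the spectral radius, in the parameter range of Theorem 5.3. Our polynomial-time algorithm attains this error with ratio $O(\log\log n)$, and attains a constant ratio with error $O(\log^2n/\epsilon)$. We do not know whether a constant ratio and the optimal error can be achieved together in polynomial time. The results are asymptotic and concern unit vaccination costs. We have not optimized the constants or evaluated the algorithm experimentally.

## References

[1] K. Chandrasekaran, C. Chekuri, S. Kulkarni. On deleting vertices to reduce density in graphs and supermodular functions. arXiv:2503.08828, 2025.

[2] L. Dhulipala, G. Z. Li, Q. C. Liu. Near-optimal differentially private $k$-core decomposition. arXiv:2312.07706, 2023.

[3] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

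[4] C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

[5] M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[6] A. Ganesh, L. Massoulié, D. Towsley. The effect of network topology on the spread of epidemics. *INFOCOM*, 2005.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

[8] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[9] S. Hod, D. Nayak, J. R. Gantenberg, I. Kalemaj, T. A. Trikalinos, A. Smith. Differentially private modeling of disease transmission within human contact networks. arXiv:2604.07493, 2026.

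[10] P. Kamath, R. Kumar, P. Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508, 2026.

[11] A. Khayatian, A. Vullikanti, A. Konar. Differentially private and scalable estimation of the network principal component. arXiv:2505.03858, 2025.

[12] L. Levine, Y. Peres. Laplacian growth, sandpiles and scaling limits. arXiv:1611.00411, 2016.

[13] G. Z. Li, D. Nguyen, A. Vullikanti. Differentially private partial set cover with applications to facility location. *IJCAI*, 2023.

[14] J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019. arXiv:1811.07971.

[15] D. Nguyen, A. Srinivasan, R. Valieva, A. Vullikanti, J. Wu. Controlling the spread of epidemics on networks with differential privacy. *NeurIPS*, 2025. Results are quoted from arXiv:2506.00745.

[16] S. Saha, A. Adiga, B. A. Prakash, A. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. *SDM*, 2015.

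[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2), 1978.

## A The Spectral Excess

**Proof of Lemma 3.4.** (a) The polytope defining $y(s)$ grows with $s$ and with $A$, and its constraints are jointly linear in $(y,s)$. This gives monotonicity and concavity.

The map $y\mapsto\min(s,Ay/\sigma)$ is monotone, so it sends each point of the polytope to a point of the polytope that is at least as large. Hence $y(s)$ is a fixed point of this map. The formula for $d$ and the remaining claims follow.

(b) Let $N$ be the principal submatrix of $M+R$ on $\operatorname{supp}s$. By (a), $Ny=0$. The off-diagonal entries of $N$ are nonpositive, so its least eigenvalue $\mu$ has an eigenvector $g\ge0$.

Suppose $\mu<0$. Then $g\perp y$, so $y=0$ on $\operatorname{supp}g$. By (a), $R=0$ there. Extending $g$ by zero, we get $Mg\le0$ on all of $V$. A small positive multiple of $g$ then lies in the polytope and is not below $y$, a contradiction. So $N\succeq0$, which is the first claim.

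For $0\le f\le s$ this gives $Q(f)\le\sum_vR_vs_v^2=\Phi(s)$, with equality at $f=y$. For $s=\mathbf 1\setminus S$ it gives $A_{V\setminus S}\preceq(\sigma I+R)_{V\setminus S}$, which implies (3).

(c) By (b), $\Phi(s)$ is the maximum of $Q((z_vs_v)_v)$ over $z\in[0,1]^V$. It is therefore Lipschitz on the segment. Fix $\lambda_0\in(0,1)$. Every $s^\lambda$ is supported on $\operatorname{supp}s^{\lambda_0}$, so (b) gives
$$\Phi(s^\lambda)\le\sum_vR_v(s^{\lambda_0})\,(s_v^\lambda)^2,$$
with equality at $\lambda=\lambda_0$. If the left side is differentiable at $\lambda_0$, the two derivatives agree, and both equal $2(s^1-s^0)^\top d(s^{\lambda_0})$. This holds for almost every $\lambda_0$, and we integrate.

(d) By (a), $d_v$ is nondecreasing in $s_u$ for every $u\ne v$. Apply (c).

(e) By (a), $d'\ge d$ and the formula for $D$ holds. By (c), $D$ is nondecreasing. If the new edge is $uv$, then $Q'(f)=Q(f)+2f_uf_v$, so (b) gives $0\le D\le2$ on $[0,1]^V$. ∎

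## B Private Operations on Caps

### B.1 Selecting Nodes

**Proof of Lemma 4.1.** Write $\Phi=\Phi(s)$ and $B=(M+2R)_U$. On each component of $G[U]$, the least eigenvalue of $B$ has a strictly positive eigenvector $g$, by Perron–Frobenius. Lemma 3.4(b) gives $g^\top Bg\ge g^\top Rg>0$. Hence $B\succ0$. Also $By=d$ on $U$, and $y^\top By=\Phi$.

Write $B=\Lambda-A_U$, where $\Lambda$ is diagonal with $\Lambda_v=\sigma+2R_v$. Since $B\succ0$ and $A\ge0$, the series $B^{-1}=\sum_{j\ge0}(\Lambda^{-1}A_U)^j\Lambda^{-1}$ converges. The same holds for every principal submatrix of $B$. The walks that avoid $P$ therefore have weight
$$d_{U\setminus P}^\top(B_{U\setminus P})^{-1}d_{U\setminus P}=\max_f\,\big(2d^\top f-f^\top Bf\big)=\Phi-\min_f\,(y-f)^\top B(y-f), \tag{4}$$
where $f$ ranges over the vectors on $U$ that vanish on $P$. Taking $P=\emptyset$ shows that the total weight is $\Phi$. Thus $c(P)$ equals the minimum in (4).

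(a) If $f$ vanishes on $S^*$, then (1) gives
$$2d^\top f-f^\top Bf\le\sum_{v\in U}(2d_vf_v-2R_vf_v^2)\le\sum_{v\in U}s_vd_v/2=\Phi/2 .$$

(b) Let $h=y-y(s\setminus P)$. Then $0\le h\le s$, so $h_vd_v\ge R_vh_v^2$. Hence
$$\Phi-\Phi(s\setminus P)=Q(y)-Q(y-h)=2h^\top d+h^\top Mh\ge h^\top(M+2R)h\ge c(P).$$
The last step uses that $h=y$ on $P$, and that the components outside $U$ contribute nonnegatively by Lemma 3.4(b).

(c) Define $\bar\nu$ on the walks of $G[U]$ by replacing $R$ with $R'$ in the formula for $\nu$, keeping $d$. Since $d\le d'$ and $R\le R'$, we have $\bar\nu\le\min(\nu,\nu')$. The first equality in (4) applies with $(M+2R')_U\succeq B$ in place of $B$. Choosing $f=y$ shows that $\bar\nu$ has weight at least
$$\Phi-2\sum_{v\in U}(R'_v-R_v)y_v^2\ge\Phi-2D(s)\ge\Phi-4.$$
The weight of $\nu'$ is at most $\Phi+2$. ∎

**Proof of Lemma 4.2.** Put $\alpha=\ln n/x$.

*Privacy.* Given $Z$, a sequence $(v_1,\dots,v_k)$ has probability $\prod_i\big(2^{a_i(v_i)}/\sum_u2^{a_i(u)}\big)$. Adding a walk to $Z$ doubles at most one numerator and decreases no denominator. So it at most doubles this probability.

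Let $p,p',\bar p$ be the output distributions for the intensities $\alpha\nu,\alpha\nu',\alpha\bar\nu$. The process for $\nu$ is the process for $\bar\nu$ together with $N$ independent further walks, where $N$ is Poisson with mean at most $4\alpha$. Therefore
$$e^{-4\alpha}\bar p\le\Pr[N=0]\,\bar p\le p\le\mathbb E[2^N]\,\bar p\le e^{4\alpha}\bar p.$$
The same holds for $p'$ with $6\alpha$ in place of $4\alpha$. This proves $10\alpha$-DP.

*Utility.* Let $\hat c(P)$ count the walks of $Z$ that meet $P$. A Poisson variable $N$ with mean $\mu$ satisfies $\mathbb Ee^N\le e^{2\mu}$ and $\mathbb Ee^{-N}\le e^{-\mu/2}$. Put $z=(k+8)\ln n$. By Markov's inequality and a union bound, with probability at least $1-2n^{-8}$,
$$\hat c(S^*)\ge\alpha c(S^*)/2-z\quad\text{and}\quad\hat c(P)\le2\alpha c(P)+z$$
for all of the at most $n^k$ possible outputs $P$.

With probability at least $1-kn^{-9}$, every choice has $a_i(v_i)\ge\max_ua_i(u)-10\log_2n$. Since $|S^*|\le k$,
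$$\max_ua_i(u)\ge\big(\hat c(S^*)-\hat c(\{v_1,\dots,v_{i-1}\})\big)/k.$$
The usual greedy recursion gives $\hat c(P)\ge\hat c(S^*)/2-10k\log_2n$. Combining these bounds, $c(P)\ge c(S^*)/8-O(kx)$. Now apply Lemma 4.1(a) and (b).

*Running time.* Draw a Poisson number of walks with mean $\alpha\Phi(s)$. Start each at $v$ with probability $d_vy_v/\Phi(s)$. From $v$, move to a neighbor $u$ with probability $y_u/(\Lambda_vy_v)$, or stop with probability $d_v/(\Lambda_vy_v)$. These probabilities sum to $1$ because $By=d$, and their product along a walk telescopes to $\nu/\Phi(s)$.

Splitting each walk at a visit to $v$ shows that the expected total number of visits to $v$ is $\alpha\Lambda_v(B^{-1}d)_v^2=\alpha\Lambda_vy_v^2$. The expected total length is thus at most $\alpha(\sigma n+2\Phi(s))=O(n^2\log n)$. ∎

### B.2 Raising Caps

**Proof of Lemma 4.3.** *Privacy.* Fix neighboring graphs and a transcript that records which doublings are alarms. The transcript determines an increasing sequence of states. Let $\Delta_v$ be the increase of $D$ while $v$ is processed. By Lemma 3.4(e), $\sum_v\Delta_v\le2$, and each query $q$ for $v$ differs between the two graphs by at most $\Delta_v$.

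We now use the standard AboveThreshold argument [3]. Increase $\xi_v$ by $\Delta_v$. If $v$ has an alarm, also increase the noise of that query by $2\Delta_v$. This translation maps noise that produces the transcript on either graph to noise that produces it on the other. Its $\ell_1$-norm is at most $6$, so the privacy loss is at most $6\cdot20\ln n/x$.

*Utility.* We first show that the silent doublings of a node $v$ increase $\Phi$ by at most $18x$ in total. Let them take $s_v$ through the values $t_0<t_1<\dots<t_j$. With the other caps fixed, Lemma 3.4(a) gives $d_v=\psi(s_v)_+$, where $\psi$ is concave and $\psi(0)\ge0$. By Lemma 3.4(c), the increments are
$$q_h=2\int_{t_{h-1}}^{t_h}\psi(t)_+\,dt\le3x .$$

Let $t^*=\sup\{t:\psi(t)\ge0\}$. Let $i$ be the largest index in $\{1,\dots,j\}$ with $t_i<t^*/2$, or $0$ if there is none. Then $q_h=0$ for $h\ge i+3$.

For $0\le t\le t'<t^*/2$, concavity and $\psi(2t'-t)\ge0$ give $0\le\psi(t)\le2\psi(t')$. Rescaling the integral yields $q_h\le2^{h-i+1}q_i$ for $1\le h\le i$. These terms sum to at most $12x$, and the two remaining terms contribute at most $6x$.

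Let $\hat s$ be $s^+$ with every alarm doubling undone. We can reach $\hat s$ from $s$ by performing only the silent doublings, in the same order. At each of them the other caps are no larger than in the real run. Lemma 3.4(d) gives $\Phi(\hat s)\le\Phi(s)+18xb$. Each node has at most one alarm, so $s^+\le2\hat s$ and $\Phi(s^+)\le4\Phi(\hat s)$. ∎

### B.3 The Determinant

For a state $s$, let $K(s)$ be the inverse of $(M+X(s))_W$, extended by zeros on $S^*$. By (1), $(M+X)_W\succeq(\zeta I+X)_W$. Since $\theta\ge\zeta$, this gives
$$\zeta K_{vv}\le s_v^2\quad\text{for all }v. \tag{5}$$
For a node whose removal reduces $\Phi$ noticeably, the cap in (5) can be replaced by $y_v$, which may be far smaller.

**Lemma B.1.** *If $s$ is a state and $\Phi(s)-\Phi(s\setminus\{w\})\ge\zeta$, then $\zeta K_{ww}\le3y_w^2$.*

**Proof.** The claim is trivial for $w\in S^*$. Otherwise put $u=\sqrt{\zeta/K_{ww}}\,Ke_w$, so that $u_w=\sqrt{\zeta K_{ww}}$. By Cauchy–Schwarz and (5), $|u_v|\le s_v$ for all $v$. We may assume $u_w>y_w$.

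Let $h=(u-y)_+$. Its support lies in $W$, and on it $y_v<u_v\le s_v$. So $d$ and $R$ vanish on $\operatorname{supp}h$, and $h^\top My=0$.

Nonnegative vectors $g,g'$ with disjoint supports satisfy $g^\top Mg'\le0$. Applying this to the positive and negative parts of $u-y$ gives the first inequality in
$$h^\top Mh\le h^\top M(u-y)=h^\top Mu\le h^\top(M+X)u=\zeta h_w/u_w .$$

Now let $f=y-(y_w/h_w)h$. Since $h^\top My=0$,
$$Q(f)=\Phi(s)-(y_w/h_w)^2\,h^\top Mh\ge\Phi(s)-\frac{\zeta y_w^2}{h_wu_w}.$$
Write $f=f_+-f_-$. The vector $f_-$ is supported on $\operatorname{supp}h$, so $Q(f_-)\le0$ by Lemma 3.4(b). Hence
$$Q(f)=Q(f_+)+Q(f_-)+2f_+^\top Mf_-\le Q(f_+)\le\Phi(s\setminus\{w\}),$$
where the last step uses $0\le f_+\le s$ and $f_w=0$.

The hypothesis now gives $u_w(u_w-y_w)=u_wh_w\le y_w^2$. So $u_w\le\frac{1+\sqrt5}2\,y_w$, and $u_w^2\le3y_w^2$. ∎

**Proof of Lemma 4.4.** The first two claims hold by construction. Since $(15/16)^{60}<1/32$, Lemma 4.2 gives $\Phi(s\setminus P)\le\Phi(s)/32+O(kx)$. Since $d_v\le n\le2^J$, Lemma 3.4(c) gives $\Phi(\check s)\le\Phi(s\setminus P)+2|P|$. Lemma 4.3, with $b\le60k$, gives the bound on $\Phi(s^-)$.

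For the potential, let $L=\{w:s^-_w<s_w\}$, $y=y(s)$, $K=K(s)$ and $r_w=y_w/s^-_w$. Each $w\in L$ stopped because of an alarm, so raising it increased $\Phi$ by at least $x\ge\zeta$. All caps were at most $s$ at that time. By Lemma 3.4(d) and monotonicity, $w$ satisfies the hypothesis of Lemma B.1.

The diagonal matrix $N=X(s^-)-X(s)$ is supported on $L$, with $0\le N_w\le\theta/(s^-_w)^2$. By Hadamard's inequality and Lemma B.1,
$$\Psi(s^-)-\Psi(s)=\ln\det(I+N^{1/2}KN^{1/2})\le\sum_{w\in L}\ln\Big(1+\frac{3\theta}{\zeta}r_w^2\Big)\le60k\ell+2\sum_{w\in L}(\ln r_w)_+ . \tag{6}$$

To bound the last sum, fix $r\ge1$ and let $L_r=\{w\in L:r_w\ge r\}$. For $\lambda\in[0,1]$, let $s^\lambda$ equal $\lambda s^-$ on $L_r$ and $s$ elsewhere.

Start with caps $2^{-J}$ on $L_r$ and $s$ elsewhere. Raise the nodes of $L_r$ to their values in $s^-$, in the order used by Raise. At each step the other caps are at least as large as in the real run, so $\Phi$ increases by at least $x$. The process starts above $s^0$ and ends at $s^1$. By Lemma 3.4(c) and (2),
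$$\begin{aligned}
x|L_r|&\le\Phi(s^1)-\Phi(s^0)=2\int_0^1\sum_{w\in L_r}s^-_w\,d_w(s^\lambda)\,d\lambda\\
&\le\frac2r\int_0^1y^\top d(s^\lambda)\,d\lambda=\frac2r\int_0^1y(s^\lambda)^\top d(s)\,d\lambda\le\frac{2\Phi(s)}r .
\end{aligned}$$
The last step uses $y(s^\lambda)\le y$.

Since also $|L_r|\le60k$, we have $|L_r|\le\sqrt{120k\Phi(s)/(xr)}$. Therefore
$$\sum_{w\in L}(\ln r_w)_+=\int_1^\infty|L_r|\,\frac{dr}r\le2\sqrt{120k\Phi(s)/x}.$$
Substituting in (6) completes the proof. ∎

**Proof of Lemma 4.5.** Each node of $T(s^+)$ had an alarm, which increased $\Phi$ by at least $\theta$. So $|T(s^+)|\le F$. Since $X(s^+)\preceq X(s)$, we also have $\Psi(s^+)\le\Psi(s)$.

Let $L$ be the set of the $m$ nodes in the statement. We construct one test vector for each of them. For $v\in L$, let $(y^0,d^0,\Phi^0)$ and $(y^1,d^1,\Phi^1)$ be the values just before and just after $v$ is processed, and put $h_v=y^1-y^0$. These vectors have three properties.

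1. $h_v\ge0$ and $\sum_{v\in L}h_v\le y(s^+)\le s^+$. This holds because $y$ only increases during the call.
2. $h_v(v)\ge s_v^+/4$. The cap of $v$ was doubled at least twice, so $y^0_v\le s_v^+/4$. Also $y^1_v>s_v^+/2$, since otherwise $y^1$ would satisfy the caps before the last doubling, and that doubling would not have increased $\Phi$.
3. $\sum_{v\in L}h_v^\top Mh_v\le\Phi(s^+)$. Indeed, using (2) for the last equality,
$$h_v^\top Mh_v=h_v^\top(d^0-d^1)\le h_v^\top(d^0+d^1)=\Phi^1-\Phi^0 ,$$
and these increments sum to at most $\Phi(s^+)$.

From now on $X,R,K$ refer to $s^+$. Let $H$ and $Y$ be the $V\times L$ matrices with columns $h_v/\sqrt\theta$ and $\sqrt{X_v}\,e_v$, respectively. By property 1, $\sum_vh_v(u)^2\le(s_u^+)^2$ for every $u$. Together with property 3, this gives
$$\operatorname{tr}H^\top(M+R+X)H\le F+F+|T(s^+)|\le3F. \tag{7}$$

The matrix $Y^\top H$ has entries $h_v(u)/s_u^+$. They are nonnegative, each row sums to at most $1$, and each diagonal entry is at least $1/4$. So $\operatorname{tr}Y^\top H\ge m/4$, and the Frobenius norm of $Y^\top H$ is at most $\sqrt m$.

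Let $\Pi$ be the orthogonal projection onto $\{z\in\mathbb R^L:Hz\text{ vanishes on }S^*\}$. Then $I-\Pi$ has rank at most $k$, so $|\operatorname{tr}Y^\top H(I-\Pi)|\le\sqrt{km}$. The columns of $H\Pi$ are supported on $W$. Cauchy–Schwarz for the positive definite matrix $(M+X)_W$ gives
$$\frac m4-\sqrt{km}\le\operatorname{tr}Y^\top H\Pi\le\sqrt{\operatorname{tr}Y^\top KY}\,\sqrt{\operatorname{tr}\Pi H^\top(M+X)H\Pi}\le\sqrt{3F\operatorname{tr}Y^\top KY}.$$
For the last step we add $R\succeq0$, drop $\Pi$ because $M+R+X\succeq0$ by Lemma 3.4(b), and apply (7).

Finally, $X(s)\succeq X+YY^\top$, because every cap in $L$ was at least quadrupled. Also $0\preceq Y^\top KY\preceq I$, because $(M+X)_W\succeq(YY^\top)_W$. Hence
$$\Psi(s)-\Psi(s^+)\ge\ln\det(I+Y^\top KY)\ge\tfrac12\operatorname{tr}Y^\top KY .$$
The last two displays and $m\le F$ prove the lemma. ∎

## C The PrivMinSR Problem

### C.1 The Polynomial-Time Algorithm

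**Proof of Theorem 5.1.** *Privacy and running time.* The arguments of each call are determined by the outputs of earlier calls and by randomness independent of $G$, so adaptive composition applies.

Steps 2 and 3 make $O(J)$ calls with accuracy parameter at least $\theta$. They lose $O(\ln^2n/\theta)$ in total. Step 4 loses at most $\sum_{i\ge0}10\ln n/(1.01^i\zeta)=O(\ln n/\zeta)$. In step 5, the vector $(d_v)_{v\notin S}$ has $\ell_1$-sensitivity $2$ by Lemma 3.4(e), so the loss is $20\ln n/\zeta$.

For large $C$, a trial is therefore $(\epsilon/3)$-DP, and Lemma 3.2 gives $\epsilon$-DP. Each trial takes expected polynomial time, and the expected number of trials is $n^2$.

*Spectral radius.* In any trial, with probability at least $1-n^{-9}$, all noise in step 5 has absolute value at most $\zeta$. Every remaining node then has $d_v\le3\zeta$. By Lemma 3.4(a), removing the added nodes does not increase these excesses. So (3) gives $\rho(G-S)\le\tau+4\zeta$, whatever $k$ and $t$ were drawn. This holds in all trials with probability at least $1-n^{-7}$.

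*Size.* If $OPT=0$, then $\Phi(\mathbf 1)=0$ by (1), so $d(\mathbf 1)=0$. A trial with $k=0$ and small noise then produces $\emptyset$.

Otherwise consider a trial with $OPT\le k<2\,OPT$. For the analysis, continue step 3 for all $J$ rounds. There are $O(J)$ calls, so all of them succeed with probability $1-o(1)$. Assume that they do.

In step 2, we claim that $\Phi(s)\le C'k2^i\theta$ before the call with index $i$, for a large constant $C'$. For $i=2J$ this holds because $\Phi(\mathbf 1)\le n^2$. By Lemma 4.4, after the call
$$\Phi\le C'k2^i\theta/8+O(k2^i\theta)\le C'k2^{i-1}\theta,$$
which proves the claim. By Lemma 4.4 again, each of these calls adds $O(k\ell)$ to $\Psi$. So step 2 ends with $\Phi=O(k\theta)$ and $\Psi=O(\kappa)$, where $\kappa=k\ell J$.

In step 3, let $F_j$ be the value of $\Phi/\theta$ after round $j$, so that $F_0=O(k)$. Put $\Sigma=\sum_{j=0}^JF_j$. For the outer call to Raise in round $j$, define:

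- $m_j$, the quantity $m$ of Lemma 4.5;
- $r_j$, the number of caps that it restores to $1$;
- $g_j\ge0$, the amount by which it decreases $\Psi$.

Lemmas 4.3 and 4.4 give
$$F_j\le\tfrac12F_{j-1}+O(k)+72(m_j+r_j).$$
Each restoration of a cap undoes an earlier lowering of that cap by Push, so $\sum_jr_j=O(kJ)$. Summing over the rounds,
$$\Sigma\le O(\kappa)+144\sum_jm_j . \tag{8}$$

Since $\Psi\ge0$, its total decrease is at most its total increase. By Lemma 4.4 and Cauchy–Schwarz,
$$\sum_jg_j\le O(\kappa)+O\Big(\sum_j\sqrt{kF_{j-1}}\Big)=O\big(\kappa+\sqrt{\kappa\Sigma}\big).$$
By Lemma 4.5 and Cauchy–Schwarz,
$$\sum_jm_j=O\Big(\sqrt{\Sigma\,\big(kJ+\textstyle\sum_jg_j\big)}\Big).$$
If $\Sigma\ge\kappa$, these bounds turn (8) into $\Sigma=O(\kappa^{1/4}\Sigma^{3/4})$. In either case $\Sigma=O(\kappa)$.

It follows that $F_t=O(k\ell)$ for at least half of the choices of $t$. For such a choice, Lemma 4.5 shows that step 4 starts with $|S|\le F_t=O(k\ell)$. Since $\mathbf 1\setminus S\le s$, it also starts with $\Phi(\mathbf 1\setminus S)=O(k\ell\theta)$.

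Step 4 adds $O(k\ell)$ nodes. By Lemma 4.2 and $(15/16)^{16\ell}\le e^{-\ell}\le\zeta/\theta$, it ends with
$$\Phi(\mathbf 1\setminus S)\le O(k\ell\zeta)+O(k\zeta)\sum_{i\ge0}\big(1.01\cdot\tfrac{15}{16}\big)^i=O(k\ell\zeta).$$
Every node added in step 5 has $d_v\ge\zeta$, and $\sum_{v\notin S}d_v=\Phi(\mathbf 1\setminus S)$. So step 5 adds $O(k\ell)$ nodes as well.

Each trial thus produces a set of size $O(\ell)\cdot OPT$ with probability $p=\Omega(1/\log n)$. The probability of stopping before such a trial is at most $n^{-2}/p=O(n^{-2}\log n)$. Since $\ell=O(\ln(2+\ln^2n/(\epsilon\zeta)))$, the theorem follows. ∎

### C.2 Ratio Close to One

**Proof of Theorem 5.2.** Take $\zeta=1$ and $\lambda=6/\eta$. Output $S\subseteq V$ with probability proportional to
$$\omega(S)=n^{-\lambda|S|}\exp\big(-\tfrac\epsilon2\,\Phi(\mathbf 1\setminus S)\big).$$
By Lemma 3.4(e), adding an edge multiplies each weight, and hence their sum, by a factor in $[e^{-\epsilon},1]$. So the mechanism is $\epsilon$-DP.

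By (1), $\Phi(\mathbf 1\setminus S^*)=0$, so the weights sum to at least $n^{-\lambda\,OPT}$. If $j>(1+\eta)OPT$, then $j-OPT\ge\eta j/2$, and
$$\Pr[|S|=j]\le n^j\,n^{-\lambda(j-OPT)}\le n^{-2j}.$$
Thus $|S|\le(1+\eta)OPT$ except with probability $2n^{-2}$.

For $v\notin S$, Lemma 3.4(b) gives $\Phi(\mathbf 1\setminus(S\cup\{v\}))\le\Phi(\mathbf 1\setminus S)-d_v(\mathbf 1\setminus S)$. Put $z=2(\lambda+3)\ln n/\epsilon$. If $d_v(\mathbf 1\setminus S)>z$, then $\omega(S)\le n^{-3}\omega(S\cup\{v\})$.

For fixed $v$, the map $S\mapsto S\cup\{v\}$ is injective on the sets that omit $v$. So the probability that $v\notin S$ and $d_v(\mathbf 1\setminus S)>z$ is at most $n^{-3}$. A union bound and (3) give $\rho(G-S)\le\tau+1+z$ except with probability $n^{-2}$. ∎

### C.3 Lower Bounds

**Proof of Theorem 5.3.** Let $t=\lceil4b+6\rceil$. We may assume $t\le n^{1/8}$.

Take $N=\lfloor n/(q+1)\rfloor\ge\sqrt n/2$ disjoint stars with $q=\lfloor\tau^2\rfloor$ leaves each, and leave any other nodes isolated. Each star has spectral radius $\sqrt q\in[\tau-1,\tau]$. For a set $I$ of $t$ stars, form $G_I$ by joining their centers into a clique. Then $OPT(G_I)\le t$.

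Suppose that $S$ misses $j\ge1$ of the stars in $I$. The unit Perron vector of a star has squared entry at least $1/2$ at the center. The sum of these vectors over the $j$ stars therefore has Rayleigh quotient at least $\sqrt q+(j-1)/2$. Error $b$ forces $j\le2b+3\le t/2$.

Choose $I$ uniformly, then $i\in I$ and $i'\notin I$ uniformly, and let $I'=(I\setminus\{i\})\cup\{i'\}$. Let $\mathcal O_i$ be the event that $|S|\le n^{1/8}t$ and $S$ meets star $i$.

On input $G_I$, this event has probability at least $\frac23\cdot\frac12=\frac13$. Given $I'$, the star $i$ is uniform among the $N-t$ stars outside $I'$. So on input $G_{I'}$ the event has probability at most $n^{1/8}t/(N-t)\le4n^{-1/4}$.

The two graphs differ in fewer than $2t$ edges. Applying group privacy for each choice of $(I,i,i')$ and averaging,
$$\tfrac13\le e^{2t\epsilon}\big(4n^{-1/4}+2t\delta\big)\le6n^{-1/8}e^{2t\epsilon}.$$
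Hence $t=\Omega(\ln n/\epsilon)$. Since $b\ge(t-7)/4$, the same bound holds for $b$. ∎
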